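# On Optimal Interaction Complexity of Generative Adversarial Imitation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative Adversarial Imitation Learning (GAIL) trains a policy against a reward function that tries to distinguish it from an expert. For average-reward problems with kernel rewards, Chen et al. (2020) reach an $\epsilon$-stationary solution with $O(\epsilon^{-4})$ stochastic gradients. This paper determines how far that guarantee can be improved. With mixing time $\tau$, reward radius $\kappa$ and reward regularization $\mu$, the optimal number of environment transitions is
$$\tilde\Theta\big(\tau^{5/2}\min\{\kappa,1/\mu\}^3\,\epsilon^{-3}\big),$$
provided $\tau$ and $1/\epsilon$ exceed a polylogarithmic threshold. We prove: (1) No learner can do better, even if it knows the policy class, observes all states and actions, and has a simulator and unlimited computation. Two actions and logarithmically many policy parameters suffice for this lower bound. (2) A variance-reduced algorithm attains the bound from rollouts alone, including the case $\mu=0$. The lower bound also applies to ordinary policy optimization, where the rate $\epsilon^{-3}$ was known to be optimal under black-box feedback.

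## 1 Introduction

For a robot or a vehicle, demonstrating a task is often easier than writing down a reward for it. Imitation learning exploits such demonstrations, and GAIL (Ho and Ermon, 2016) is one of its standard methods. GAIL must try its candidate policies in the environment, and these trials are often the main cost of training.

Consider a Markov decision process (MDP) with state space $\mathcal S$, finite action space $\mathcal A$, transition kernel $P$ and initial distribution $p_0$. A policy $\pi_\omega$, $\omega\in\mathbb R^d$, has stationary state-action distribution $\rho_\omega$. Rewards have the form $\theta^\top g(s,a)$ for a feature map $g$ into $\mathbb R^q$. Write $G(\omega)=\mathbb E_{\rho_\omega}g$, and let $G^*$ be the same expectation under the expert. Chen et al. (2020) study
$$\min_\omega\max_{\|\theta\|\le\kappa}F(\omega,\theta),\qquad F(\omega,\theta)=\theta^\top\big(G(\omega)-G^*\big)-\frac\mu2\|\theta\|^2-\lambda H(\pi_\omega),\tag{1}$$
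where $H$ is a policy regularizer such as the causal entropy. Their alternating and greedy algorithms both use $O(\epsilon^{-4})$ unbiased stochastic gradients (their $\epsilon$ is our $\epsilon^2$). Both bounds diverge as $\mu\to0$.

Three obstacles stand between this result and the optimal cost. 1) A learner knows its own policy class and sees whole trajectories, so lower bounds for gradient oracles do not apply. 2) With a bounded regularizer the objective is bounded, so a lower bound must hide its maxima and saddle points as well as its minima. 3) For small $\mu$, the inner maximizer is very sensitive to errors in $G$. We address all three:

- We prove a lower bound of $\tilde\Omega(\tau^{5/2}\min\{\kappa,1/\mu\}^3\epsilon^{-3})$ transitions for every learner.
- We give an algorithm that matches it, with no dependence on $d$, $q$ or the size of the MDP.

The closest lower bounds are those of Arjevani et al. (2023) and Paczolay et al. (2026). The former prove $\Omega(\epsilon^{-3})$ for smooth stochastic gradient oracles in dimension polynomial in $1/\epsilon$. The latter carry this over to policy optimization with black-box reward and score feedback, and point out that their argument does not cover observed trajectories. Cesani et al. (2026) give a lower bound for the suboptimality of the return, which is a different criterion.

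For a fixed reward, $O(\epsilon^{-3})$ trajectories are known to suffice (Shen et al., 2019; Xu et al., 2020). For composite problems such as (1) with $\mu=0$, the prox-linear method of Zhang and Xiao (2022) uses $O(\epsilon^{-5})$ samples, under a different stationarity measure. Global convergence of GAIL has been proved under additional structure on the policy class (Zhang et al., 2020; Guan et al., 2021).

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $(x)_+=\max\{x,0\}$. The map $\Pi_\kappa$ projects onto the ball of radius $\kappa$, and $\nabla G$ is the $q\times d$ Jacobian. Constants in $O(\cdot)$ and $\asymp$ are absolute. A tilde hides logarithmic factors.

## 2 Hardness of GAIL

We first specify what a learner must find and what it may use.

**Definition 1 (Stationarity).** For $\|\theta\|\le\kappa$, let
$$J(\omega,\theta)=\|\nabla_\omega F(\omega,\theta)\|^2+\big\|\theta-\Pi_\kappa\big(\theta+\nabla_\theta F(\omega,\theta)\big)\big\|^2 .$$
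For $\mu>0$, let $\theta^*(\omega)$ be the inner maximizer in (1), and let
$$I(\omega)=J(\omega,\theta^*(\omega))=\|\nabla_\omega F(\omega,\theta^*(\omega))\|^2.$$

These are the two criteria of Chen et al. (2020), with both terms of $J$ evaluated at a single pair. Their analysis of $I$ uses $\theta^*=(G-G^*)/\mu$. Under the normalization below, this formula holds whenever $\kappa\mu\ge1$.

**Definition 2 (Learner).** A learner with budget $N$ knows everything in the problem except $P$. In particular, it knows $G^*$ and may inspect any number of expert trajectories. It makes at most $N$ adaptive calls. Each call submits an arbitrary pair $(s,a)$ and returns a fresh draw from $P(\cdot\mid s,a)$. Randomization and computation are unrestricted.

We normalize the regularity constants as follows.

**Assumption 1.** (i) For some $\tau\ge1$ and every $\omega$ and $t\ge1$, the $t$-th state-action pair generated by $\pi_\omega$ from $p_0$ has a law within total variation $2e^{-t/\tau}$ of $\rho_\omega$. (ii) For every $(s,a)$, the score $\nabla_\omega\log\pi_\omega(a\mid s)$ has norm at most $1$ and is $1$-Lipschitz in $\omega$.

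**Assumption 2.** We have $\|g(s,a)\|\le1/2$. The function $R(\omega)=-\lambda H(\pi_\omega)$ has a $1$-Lipschitz gradient, and $R(0)-\inf R\le1$.

Throughout, $\kappa\ge1$, $0\le\mu\le1$ and $0<\epsilon\le1/256$. With $1/0=\infty$, set
$$\bar\kappa=\min\{\kappa,1/\mu\},\qquad\gamma=\epsilon/\bar\kappa,\qquad\Lambda=\log(\tau/\gamma).$$

**Theorem 1 (Main Result).** *There are absolute constants $c,C>0$ such that the following holds whenever $\min\{\tau,1/\gamma\}\ge C\Lambda^3$. There is a finite family of instances satisfying Assumptions 1–2, with $|\mathcal A|=2$, $q=1$ and $d=O(\Lambda)$, that differ only in $P$. For every learner with budget*
$$N\le c\,\frac{\tau^{5/2}\,\bar\kappa^3}{\epsilon^3\,\Lambda^7},$$
*there is an instance on which, with probability at least $1/2$, its output $\hat\omega$ satisfies*
$$\|\nabla G(\hat\omega)\|>256\gamma\qquad\text{and}\qquad\min_{|\theta|\le\kappa}J(\hat\omega,\theta)\ge4\epsilon^2 .$$
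*The regularizer $H$ can be zero, or the causal entropy with any weight $\lambda$.*

For $\mu>0$, the conclusion includes $I(\hat\omega)\ge4\epsilon^2$. The full proof is in Appendix A.

**Proof Sketch.** We build a long, gently descending valley in a landscape that otherwise slopes back to the valley's entrance. The valley has $m\approx\sqrt\tau/\gamma$ gates, each opened by a secret key of $O(\Lambda)$ bits. In front of a gate, the floor tilts toward its key by an amount of order $1/m$. The walls are high, but they test a whole key at once, so they do not help in finding it. We then start from a periodic function and replace each of its critical points by a copy of the valley, upright or inverted.

The MDP uses up to $\tau$ actions to measure $\omega$ to accuracy about $\tau^{-1/2}$. It then tosses a coin whose bias is the height of the landscape at the measured point. A call reveals a coin with probability at most $1/\tau$. Learning one key therefore takes about $\tau m^2$ calls, and no gate can be skipped. The total is about $\tau m^3$. ∎

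Hidden valleys go back to Vavasis (1993); see also Bubeck and Mikulincer (2020). Hollender and Zampetakis (2023) treat bounded functions on unconstrained domains through a periodic construction. Those works use exact oracles. With noisy observations, high walls would expose the route cheaply, and the gates prevent this. Our descent property is that of Goldstein (1977), and our measurement scheme follows the phase estimation of Kitaev (1995).

Since $G$ is the average reward for the reward function $g$, the first conclusion of Theorem 1 also applies without an adversary.

**Corollary 1 (Policy Optimization).** *In the setting of Theorem 1, a learner that finds a policy whose average-reward gradient has norm at most $\gamma$, with probability greater than $1/2$ on every instance, needs more than $c\,\tau^{5/2}\gamma^{-3}\Lambda^{-7}$ transitions.*

**Remark 1 (The Role of the Expert).** The expert in our instances lies outside the policy class, as Chen et al. (2020) allow. Some such feature is needed in our model. If the expert belongs to the class and $\lambda=0$, a learner that knows the expert can copy it and make no calls.

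## 3 Optimal Computation of GAIL

We next attain the lower bound using only rollouts from $p_0$.

### 3.1 Rollout Estimators

For a sufficiently large absolute constant $C_0$, set
$$h=\lceil C_0\tau\Lambda\rceil,\qquad K=\lceil70\sqrt h/\gamma\rceil,\qquad\eta=\frac1{K\sqrt h}.$$
A rollout at $\omega$ is a trajectory $(s_1,a_1,\dots,s_h,a_h)$ of $\pi_\omega$. It yields
$$X=g(s_h,a_h),\qquad S=\sum_{i=1}^h\nabla\log\pi_\omega(a_i\mid s_i).$$
Given a step $\Delta$, draw $\nu$ uniformly from $[0,1]$, take a rollout at $\omega+\nu\Delta$, and put
$$Z(\omega,\Delta)=X\big((S^\top\Delta)S+\dot S\big)^\top .$$
Here $\dot S$ is the derivative of $S$ in $\nu$ with the trajectory held fixed. It exists almost surely because the scores are Lipschitz. This is a vector version of the Hessian-aided estimator of Shen et al. (2019). We use it in the recursive scheme of Fang et al. (2018).

### 3.2 Variance-Reduced Linearized Algorithm

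Start from $\omega_0=0$. For $t=0,\dots,K^2-1$:

1. If $K$ divides $t$, let $u_t$ and $A_t$ be the averages of $X-G^*$ and $XS^\top$ over $K^2$ fresh rollouts at $\omega_t$. Otherwise, let $u_t=u_{t-1}^+$, and obtain $A_t$ by adding to $A_{t-1}$ the average of $K$ fresh copies of $Z(\omega_{t-1},\Delta_{t-1})$.
2. Find a saddle point $(\Delta_t,\theta_t)$ of the convex-concave problem
$$\min_{\|\Delta\|\le\eta}\ \max_{\|\theta\|\le\bar\kappa}\ \theta^\top(u_t+A_t\Delta)-\frac\mu2\|\theta\|^2+\nabla R(\omega_t)^\top\Delta .$$
3. Set $\omega_{t+1}=\omega_t+\Delta_t$, $\;u_t^+=u_t+A_t\Delta_t$ and $w_t=A_t^\top\theta_t+\nabla R(\omega_t)$.

Let $\bar w$ be the average of the $\|w_t\|$. Draw $\hat t$ uniformly from $\{t:\|w_t\|\le2\bar w\}$, and output $(\hat\omega,\hat\theta)=(\omega_{\hat t},\theta_{\hat t})$.

**Theorem 2.** *Under Assumptions 1–2, the algorithm uses*
$$O\big(\tau^{5/2}\,\bar\kappa^3\,\epsilon^{-3}\,\Lambda^{5/2}\big)$$
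*transitions and satisfies $\mathbb EJ(\hat\omega,\hat\theta)\le\epsilon^2$. If $\kappa\mu\ge1$, then also $\mathbb EI(\hat\omega)\le\epsilon^2$.*

Theorem 1 forces these expectations to be at least $2\epsilon^2$, so the two bounds match up to powers of $\Lambda$. The full proof is in Appendix B.

**Proof Sketch.** Between refreshes, the estimate $u_t$ of $G-G^*$ moves exactly as the linear model in Step 2 predicts. The objective evaluated at $u_t$ therefore falls by about $\eta\|w_t\|$ per step, whatever the error in $u_t$. That error is charged only once every $K$ steps, through a function with Lipschitz constant $\bar\kappa$. The argument never needs smoothness of the inner maximum, which is why it permits $\mu=0$. ∎

## 4 Discussions

The exponent $4$ in Chen et al. (2020) can be lowered to $3$ and no further. The regularizer $\mu$ affects the optimal cost only through the effective radius $\bar\kappa$. For $\kappa=1$, the unregularized problem costs the same as the strongly concave one, up to logarithms.

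Several questions remain. Our bounds differ by a factor of order $\Lambda^{19/2}$. The lower bound uses a continuous state space and does not cover constant mixing time. For the criterion $I$ with $\kappa\mu<1$, we have no matching upper bound. Finally, we count transitions only: the algorithm stores a $q\times d$ matrix and solves a convex-concave problem at every step.

## A Proof of Theorem 1

Section A.1 builds the valley, and Section A.2 places it in a periodic landscape. Section A.3 realizes the landscape in an MDP. Section A.4 bounds what a learner can discover.

We write $D_\xi$ for the one-sided derivative in direction $\xi$. It exists for the Lipschitz, piecewise polynomial functions below. The set $\mathcal N(z)$ is the open $\ell_\infty$ ball of radius $1$ around $z$.

### A.1 A Valley with Gates

Fix integers $m\ge k\ge2$ and keys $v_1,\dots,v_m\in\{-15,15\}^k$. Let $M=60(m+2)$. Write $z=(t,y)\in\mathbb R^{4k+1}$, where $y$ consists of four blocks $y^0,\dots,y^3\in\mathbb R^k$. Let $\bar t$ be the projection of $t$ onto $[0,60(m+1)]$.

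Define the key errors $e_j$, the floor $V$ and the wall $W$ by
$$e_j=\min\Big\{\big(\|y^{\,j\bmod4}-v_j\|_\infty-2\big)_+,\ 30\Big\},\qquad V=-\bar t+\sum_{j=1}^m\Big(1-\frac{|\bar t-60j|}{60}\Big)_+e_j,$$
$$W_j=\Big(\min\big\{\bar t-60j,\ \ e_j-4-(\bar t-60j-120)_+\big\}\Big)_+,\qquad W=\max_{j\le m}W_j .$$
Gate $j$ begins at $\bar t=60j$. It is later relaxed so that its block can hold another key. Put
$$\phi_0=\min\{V+MW,\ \bar t+5M\},\qquad\phi=\phi_0+|t-\bar t|+\sum_{i=1}^{4k}(|y_i|-15)_+ .$$
The following properties use only $0\le e_j\le30$.

- **(P1)** We have $|V|\le M$ and $0\le\bar t\le M$. Hence $\phi_0=V+MW$ if $W\le4$, and $\phi_0=\bar t+5M$ if $W\ge7$. Since $60k\le M$, also $\big|\phi(z)-\|z\|_1\big|\le8M$.
- **(P2)** The functions $V,W,\phi_0$ are nondecreasing in each $e_j$. They depend on $e_j$ only when $-60<\bar t-60j<146$.
- **(P3)** With the $e_j$ fixed, the slope of $V$ in $\bar t$ lies in $[-3/2,-1/2]$.

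In the $\ell_\infty$ norm, each $e_j$ is $1$-Lipschitz and $W$ is $2$-Lipschitz. We say that $z$ *reveals key $j$* if $e_j(z)<11$. In that case $v_j=15\,\mathrm{sign}(y^{\,j\bmod4})$.

**Lemma 1.** *(a) If $|z_i|>M$ and $\xi$ moves only coordinate $i$, toward zero at unit speed, then $D_\xi\phi\le-1$ on $\mathcal N(z)$.*

*(b) If $z$ does not reveal key $m$, there is $\xi$ with $\|\xi\|_\infty\le1$ and $D_\xi\phi\le-1/2$ on $\mathcal N(z)$.*

*Proof.* Suppose $|y_i|>16$ and move $y_i$ toward zero. On $\mathcal N(z)$, no $e_j$ increases and $(|y_i|-15)_+$ has derivative $-1$. So $D_\xi\phi\le-1$ by (P2). If $|t|>M$, then $\bar t$ is constant on $\mathcal N(z)$, and moving $t$ toward zero has the same effect. This proves (a), and it proves (b) when $\|y\|_\infty>16$.

Now assume $\|y\|_\infty\le16$. Call $j$ relevant if $-61<\bar t-60j<147$. By (P2), only relevant keys affect $\phi$ on $\mathcal N(z)$. There are at most four relevant indices and they are consecutive, so they use different blocks.

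In the block of a relevant $j$, let $\xi$ move each coordinate toward the corresponding entry of $v_j$ at unit speed, provided their distance at $z$ exceeds $1$. All other $y$-coordinates stay fixed. On $\mathcal N(z)$, the cap at $30$ is inactive, each moving coordinate approaches its target, and each fixed coordinate of a relevant block is within distance less than $2$ of its target. Therefore, for relevant $j$,
$$D_\xi e_j=-\mathbb 1\{e_j>0\}\quad\text{on }\mathcal N(z).\tag{2}$$
The last sum in $\phi$ does not increase along $\xi$. It remains to choose the component $\xi_t$. Let $z'=(t',y')\in\mathcal N(z)$; all derivatives below are taken at $z'$.

*Case 1: $W(z)\ge2$.* Take $\xi_t=-1/2$. We have $W(z')>0$, so $t'>60$. If $t'>60(m+1)$, then $D_\xi\phi_0\le0$ and $D_\xi|t-\bar t|=-1/2$.

Otherwise $D_\xi\bar t=-1/2$. Whenever $W_j(z')>0$ we have $e_j(z')>4$, so by (2) both terms in its minimum have derivative at most $-1/2$. Thus $D_\xi W\le-1/2$, while $D_\xi V\le3/4$ by (P3). Both terms in the minimum defining $\phi_0$ then have derivative at most $-1/2$.

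In the remaining cases $W(z)<2$. Then $W<4$ and $\phi_0=V+MW$ on $\mathcal N(z)$. Since $e_m(z)\ge11$ and $W_m(z)<2$, we also have $t<60m+2$.

*Case 2: $W(z)<2$, and some $j$ has $|t-60j|\le5$ and $e_j(z)\ge1$.* Take $\xi_t=0$. Then $D_\xi W\le0$. At $z'$, the error $e_j$ is positive and has weight at least $9/10$ in $V$. Hence $D_\xi V\le-9/10$.

*Case 3: neither case holds.* Take $\xi_t=1$. If $t'<0$, then $D_\xi\phi_0\le0$ and $D_\xi|t-\bar t|=-1$.

Otherwise $D_\xi V\le-1/2$ by (P3). The second term in the minimum defining $W_j$ does not increase for relevant $j$. So $D_\xi W_j>0$ would require $t'-60j$ to be nonnegative and strictly smaller than that term. Then $t'-60j=W_j(z')<4$ and $e_j(z')>4$, which would place $z$ in Case 2. Hence $D_\xi W\le0$. ∎

Let $\phi^{(j)}$ be obtained from $\phi$ by replacing $e_j,\dots,e_m$ with the constant $30$. It does not depend on $v_j,\dots,v_m$.

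**Lemma 2.** *If $z$ reveals none of the keys $j,\dots,m$, then*
$$|\phi(z)-\phi^{(j)}(z)|\le30\cdot\mathbb 1\{|\bar t-60j|<60\}.$$

*Proof.* If $\bar t\le60(j-1)$, the functions agree by (P2).

If $\bar t\ge60(j+1)$, let $i=\lfloor\bar t/60\rfloor-1$. Then $j\le i\le m$ and $60\le\bar t-60i<120$. Thus $W_i\ge7$ for both functions, and they agree by (P1).

In the remaining range, $W_i=0$ for $i>j$, and $W_j=(\min\{\bar t-60j,e_j-4\})_+$. Since $e_j\ge11$, the value $\min\{W,7\}$ is the same for both functions. By (P1), $\phi_0$ depends on $W$ only through this value. The two floors differ by at most $30$. ∎

### A.2 Hiding All Stationary Points

Let $d=8k+1$ and $L\in[80M,160M]$. For $x\in(\mathbb R/L\mathbb Z)^d$, let $o$ be the nearest point of $\{0,L/2\}^d$, with ties broken by a fixed rule. Put $z=x-o\in[-L/4,L/4]^d$.

Set $\sigma_i=1$ if $o_i=0$, and $\sigma_i=-1$ otherwise. Let $\sigma$ be the majority sign, and let $B$ consist of the first $4k+1$ indices with $\sigma_i=\sigma$. Let $\beta$ equal $1$ on $[0,M+1]$, equal $0$ on $[17M+1,\infty)$, and be linear in between. Define
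$$f(x)=\sum_{i=1}^d\mathrm{dist}(x_i,L\mathbb Z)+\sigma\,\beta(\|z\|_\infty)\big(\phi(z_B)-\|z_B\|_1\big).$$
The second term vanishes near every point where $o$ changes, so $f$ is continuous. By (P1), $|f|\le100dM$. Its Lipschitz constant in $\ell_\infty$ is at most $2M+2d+4\le3M$.

We say that $x$ reveals a key if $z_B$ does, and we write $\bar t(x)$ for the value of $\bar t$ at $z_B$. Define $f^{(j)}$ in the same way from $\phi^{(j)}$. Then $|f^{(j)}|\le100dM$, and Lemma 2 holds for $f$ and $f^{(j)}$.

**Lemma 3.** *If $x$ does not reveal key $m$, there are a sign $\sigma'$ and a vector $\xi$ with $\|\xi\|_\infty\le1$ such that $\sigma'D_\xi f\le-1/2$ on $\mathcal N(x)$.*

*Proof.* The first sum in $f$ equals $\sum_i\sigma_i|z_i|$ plus a constant. If $\|z\|_\infty\le M$, then on $\mathcal N(x)$ the function $\sigma f$ equals $\phi(z_B)$ plus a function of the other coordinates. Lemma 1(b) applies.

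Otherwise, choose $i$ with $|z_i|=\|z\|_\infty>M$. Let $\xi$ move $z_i$ toward zero at unit speed, and take $\sigma'=\sigma_i$. The first sum contributes $-1$ to $\sigma'D_\xi f$.

If $|z_i|>19M$, the second term of $f$ vanishes on $\mathcal N(x)$. If not, $o$ is constant on $\mathcal N(x)$. The variation of $\beta$ then contributes at most $8M/(16M)=1/2$. The variation of $\phi(z_B)-\|z_B\|_1$ contributes zero when $i\notin B$, and at most zero when $i\in B$, by Lemma 1(a). ∎

### A.3 The Markov Decision Process

**Parameters.** Set $k=\lceil10\Lambda\rceil$, $d=8k+1$, and
$$n_0=\Big\lfloor\frac{\tau}{2d\Lambda}\Big\rfloor,\qquad\delta=32\sqrt{\frac\Lambda{n_0}},\qquad m=\Big\lfloor\frac{10^{-9}}{\gamma\delta d^{3/2}}\Big\rfloor .$$
When the constant $C$ in Theorem 1 is large enough,
$$\delta\asymp\frac{\Lambda^{3/2}}{\sqrt\tau},\quad\delta\le1,\quad m\asymp\frac{\sqrt\tau}{\gamma\Lambda^3},\quad m\ge k,\quad M\le120m\le e^\Lambda,\quad1\le M\delta\le\frac{10^{-6}}\gamma.\tag{3}$$
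Choose an integer $b\ge0$ such that $L=2^{b+1}\pi/\delta$ lies in $[80M,160M]$. Then $2^{b+1}\le1/\gamma$, so $b+1\le2\Lambda$ and $n:=d(b+1)n_0\le\tau$. Put
$$p(x)=\frac12+\frac{f(x)}{400dM}\in\Big[\frac14,\frac34\Big].$$

**Transitions.** The actions are $\pm1$, and the initial state is $s^\circ$. From every state-action pair, the MDP restarts at $s^\circ$ with probability $1/\tau$. If it does not restart, it moves as follows.

1. At $s^\circ$, action $-1$ stays, and action $+1$ begins a sequence of $n$ *probes*.
2. There are $n_0$ probes for each pair $(i,l)\in\{1,\dots,d\}\times\{0,\dots,b\}$, in a fixed order. A probe state contains a fresh uniform phase $U\in\mathbb R/L\delta\mathbb Z$, together with the earlier phases and actions of this sequence.
3. After the last probe, the MDP enters a *waiting state*, labelled by the point $x$ defined below.
4. A waiting state is left with probability $1/\tau$. The MDP then enters outcome state $1$ with probability $p(x)$, and outcome state $0$ otherwise. It stays there until the next restart.

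To define $x$, let $Y_{il}$ be the average of $a\,e^{\mathrm i2^{-l}U}$ over the probes for $(i,l)$. Set $\tilde\omega_{ib}=2^b\arg Y_{ib}$, with $\arg0=0$. For $l=b-1,\dots,0$, let $\tilde\omega_{il}$ be the point of $\tilde\omega_{i,l+1}+[-2^l\pi,2^l\pi)$ that is congruent to $2^l\arg Y_{il}$ modulo $2^{l+1}\pi$. Finally, let $x_i=\tilde\omega_{i0}/\delta$ modulo $L$.

**Policies and features.** At a probe for $(i,l)$ with phase $U$, let
$$\pi_\omega(a\mid s)=\frac12+\frac a4\cos\big(2^{-l}(\omega_i-U)\big).$$
At all other states, $\pi_\omega$ is uniform. Let $g=1/2$ at outcome state $1$, and $g=0$ elsewhere. The expert always plays $-1$. It never leaves $s^\circ$, so $G^*=0$ and its demonstrations carry no information about the keys.

The restarts give Assumption 1(i), because $(1-1/\tau)^{t-1}\le2e^{-t/\tau}$. The first two derivatives of $\log(2\pm\cos u)$ are bounded by $1$ in absolute value, which gives Assumption 1(ii).

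The stationary mass of each probe stage does not depend on $\omega$, and its current phase is uniform. Hence the causal entropy $\mathbb E_{\rho_\omega}[-\log\pi_\omega(a\mid s)]$ is constant in $\omega$. For either choice of $H$, Assumption 2 holds and $\nabla R=0$.

**Lemma 4.** *There are a number $c_0\ge1/8$ and a random vector $\zeta$, neither depending on $\omega$, such that*
$$G(\omega)=\frac{c_0}2\,\mathbb E\,p(\omega/\delta+\zeta),\qquad\mathbb P(\|\zeta\|_\infty\ge1)\le\frac1{100M}.$$
*Consequently $G\ge1/64$, and $\|\nabla G(\omega)\|>256\gamma$ unless $\omega/\delta$ reveals key $m$.*

*Proof.* Restarts are independent of the phases and actions, so consider an uninterrupted sequence of probes. The joint law of the pairs $(U-\omega_i,a)$ does not depend on $\omega$. Almost surely all $Y_{il}\ne0$, and then shifting all phases of coordinate $i$ shifts $\tilde\omega_{i0}$ by the same amount. Thus $\zeta=x-\omega/\delta$, represented in $[-L/2,L/2)^d$, has a law that does not depend on $\omega$.

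We have $\mathbb EY_{il}=\frac14e^{\mathrm i2^{-l}\omega_i}$. Hoeffding's inequality for the real and imaginary parts gives
$$\mathbb P\big(|Y_{il}-\mathbb EY_{il}|\ge\delta/8\big)\le4e^{-n_0\delta^2/256}=4e^{-4\Lambda}.$$
There are at most $\tau\le e^\Lambda$ pairs $(i,l)$. So, except with probability $4e^{-3\Lambda}\le1/(100M)$, every argument has error less than $\delta$. On this event, downward induction on $l$ shows that $\tilde\omega_{il}$ is at distance less than $2^l\delta$ from $\omega_i$ modulo $L\delta$. The induction step holds because $2^{l+1}\delta+2^l\delta<2^l\pi$. Hence $\|\zeta\|_\infty<1$.

Write $\alpha=1-1/\tau$. The stationary mass of $s^\circ$ is $(1-\alpha)/(1-\alpha/2)$. The waiting states have total mass $\alpha^{n+1}/(2(1-\alpha^2))$ times this. The outcome states have $\alpha$ times the waiting mass, namely
$$c_0=\frac{\alpha^{n+2}}{(2-\alpha)(1+\alpha)}\ge\frac18 ,$$
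where we used $n\le\tau$ and $\tau\ge20$. This proves the formula for $G$, and $p\ge1/4$ gives $G\ge1/64$.

Suppose $\omega/\delta$ does not reveal key $m$, and take $\sigma',\xi$ from Lemma 3. By dominated convergence,
$$\sigma'D_\xi\,\mathbb Ef(\cdot+\zeta)\Big|_{\omega/\delta}\le-\frac12\Big(1-\frac1{100M}\Big)+\frac{3M}{100M}\le-\frac14 .$$
The function $G$ is differentiable by Lemma 6 below, and $\|\xi\|\le\sqrt d$. Using $M\le120m$ and the choice of $m$,
$$\|\nabla G(\omega)\|\ge\frac1{16}\cdot\frac1{400dM}\cdot\frac1{4\delta\sqrt d}\ge\frac{10^9\,\gamma}{25600\cdot120}>256\gamma.\qquad∎$$

### A.4 Proof of Theorem 1

Draw the keys independently and uniformly, and run the learner. Call the resulting law $\mathbb P$. Only calls at waiting states have answers that depend on the keys.

Let $N_j$ count the calls at waiting states $x$ with $|\bar t(x)-60j|<60$. Each call is counted at most twice. We can therefore fix $j$ with $\mathbb EN_j\le2N/m$.

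Let $\mathbb P'$ be the law obtained when the simulator uses $f^{(j)}$ in place of $f$. Let $E$ be the event that some queried waiting state, or the point $\hat\omega/\delta$, reveals one of the keys $j,\dots,m$. Under $\mathbb P'$, the entire run is independent of these keys. A given point reveals a given uniform key with probability at most $2^{-k}$. Since $N\le e^{3\Lambda}$ and $m\le e^\Lambda$,
$$\mathbb P'(E)\le(N+1)\,m\,2^{-k}\le1/4 .$$

Record the keys, the learner's random seed and the transcript. Stop the record at the first call that reveals one of the keys $j,\dots,m$, omitting its answer. This record determines $E$.

By Lemma 2, every recorded answer has the same conditional law under $\mathbb P$ and $\mathbb P'$, unless its call is counted by $N_j$. For such a call, the two outcome probabilities lie in $[1/4,3/4]$ and differ by at most $30/(400dM)$. An outcome is returned with the same probability under both laws, and this probability is at most $1/\tau$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, such an answer contributes at most
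$$\frac1\tau\cdot\frac{16}3\Big(\frac{30}{400dM}\Big)^2\le\frac1{\tau d^2M^2}.$$
The chain rule gives
$$\mathrm{KL}\big(\mathbb P_{\rm record}\,\|\,\mathbb P'_{\rm record}\big)\le\frac{\mathbb EN_j}{\tau d^2M^2}\le\frac{2N}{m\tau d^2M^2}.$$
By (3), $m\tau d^2M^2\asymp\tau^{5/2}\gamma^{-3}\Lambda^{-7}$. For sufficiently small $c$, the divergence is thus at most $1/8$. Pinsker's inequality gives $\mathbb P(E)\le\mathbb P'(E)+1/4\le1/2$.

By averaging, there is a fixed choice of keys for which, with probability at least $1/2$, the point $\hat\omega/\delta$ does not reveal key $m$. On this event, Lemma 4 gives $\|\nabla G(\hat\omega)\|>256\gamma$.

Finally, let $|\theta|\le\kappa$. If $\theta\ge\bar\kappa/128$, then
$$\|\nabla_\omega F(\hat\omega,\theta)\|=\theta\,\|\nabla G(\hat\omega)\|>2\epsilon.$$
If $\theta<\bar\kappa/128$, then $\mu\bar\kappa\le1$ gives $\nabla_\theta F=G-\mu\theta\ge1/128$. Also $\kappa-\theta\ge1/2$, so
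$$\Pi_\kappa(\theta+\nabla_\theta F)-\theta\ge1/128\ge2\epsilon.$$
In both cases $J(\hat\omega,\theta)\ge4\epsilon^2$. ∎

## B Proof of Theorem 2

### B.1 Properties of the Rollout Estimators

For any horizon $h\ge1$, let $G_h(\omega)=\mathbb EX$.

**Lemma 5.** *We have*
$$\mathbb E[XS^\top]=\nabla G_h(\omega),\qquad\mathbb E\|XS^\top\|_F^2\le h/4,$$
$$\mathbb EZ(\omega,\Delta)=\nabla G_h(\omega+\Delta)-\nabla G_h(\omega),\qquad\mathbb E\|Z(\omega,\Delta)\|_F^2\le3h^2\|\Delta\|^2 .$$
*Moreover, $\|\nabla G_h\|\le\sqrt h/2$, and $\nabla G_h$ is $h$-Lipschitz.*

*Proof.* Let $\ell_\omega$ be the density of a rollout relative to the rollout at $0$. Then $\nabla\ell_\omega=\ell_\omega S$. The bounded scores justify differentiation under the integral, which gives the first identity.

Along $\omega+\nu\Delta$, the product $\ell S$ is Lipschitz in $\nu\in[0,1]$. Its derivative is $\ell\big((S^\top\Delta)S+\dot S\big)$ almost everywhere. Integrating in $\nu$ and applying Fubini's theorem gives the second identity.

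The partial sums $S_i$ of the scores form a martingale with increments of norm at most $1$. Hence $\mathbb E\|S_i\|^2\le i$. Expanding the fourth power gives
$$\mathbb E\|S_{i+1}\|^4\le\mathbb E\big[\|S_i\|^4+6\|S_i\|^2+4\|S_i\|+1\big]\le\mathbb E\|S_i\|^4+10i+1,$$
so $\mathbb E\|S\|^4\le5h^2$.

Since $\|X\|\le1/2$ and $\|\dot S\|\le h\|\Delta\|$, we have $\|XS^\top\|_F\le\|S\|/2$ and $\|Z\|_F\le\frac12(\|S\|^2+h)\|\Delta\|$. Taking first and second moments proves the remaining claims. ∎

**Lemma 6.** *The function $G$ is continuously differentiable. For $h=\lceil C_0\tau\Lambda\rceil$ with $C_0$ sufficiently large, $h\ge16$ and, for every $\omega$,*
$$\|G-G_h\|\le\gamma/h,\qquad\|\nabla G-\nabla G_h\|\le\gamma/h .$$

*Proof.* Assumption 1(i) gives $\|G_t-G\|\le2e^{-t/\tau}$. Thus $B_t=G_{t+1}-G_t$ has norm at most $4e^{-t/\tau}$ everywhere. By Lemma 5, its Jacobian is $3t$-Lipschitz. For a unit vector $v$ and $s>0$, Taylor's theorem gives
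$$\|\nabla B_t\,v\|\le\frac{8e^{-t/\tau}}s+\frac{3ts}2 .$$
Taking $s=e^{-t/(2\tau)}$ yields $\|\nabla B_t\|\le10te^{-t/(2\tau)}$. The series of Jacobians converges uniformly, so $G$ is continuously differentiable and
$$\|\nabla G-\nabla G_h\|=O\big(\tau(h+\tau)e^{-h/(2\tau)}\big).$$
Since $e^{-h/(2\tau)}\le(\gamma/\tau)^{C_0/2}$, both claims hold for a large absolute $C_0$. ∎

### B.2 Proof of Theorem 2

The algorithm uses at most $2K^3$ rollouts, and hence $O(h^{5/2}\gamma^{-3})$ transitions. For a random scalar, vector or matrix $Y$, write $\|Y\|_{L^2}=(\mathbb E\|Y\|_F^2)^{1/2}$.

**Estimation errors.** Between refreshes, $A_t-\nabla G_h(\omega_t)$ is a martingale. By Lemma 5,
$$\|A_t-\nabla G_h(\omega_t)\|_{L^2}^2\le\frac h{4K^2}+K\cdot\frac{3h^2\eta^2}K\le\frac{4h}{K^2}.\tag{4}$$
At a refresh, $u_t$ estimates $G_h(\omega_t)-G^*$ with $L^2$ error at most $1/(2K)$. By (4) and Taylor's theorem, each step adds an $L^2$ error of at most $2\eta\sqrt h/K+h\eta^2/2=5/(2K^2)$. Therefore
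$$\big\|u_t^+-\big(G_h(\omega_{t+1})-G^*\big)\big\|_{L^2}\le3/K.\tag{5}$$

**Descent.** Let
$$\Psi(u)=\max_{\|\theta\|\le\bar\kappa}\Big\{\theta^\top u-\frac\mu2\|\theta\|^2\Big\}.$$
This function is nonnegative and $\bar\kappa$-Lipschitz, with $\Psi(0)=0$.

The saddle point conditions say that $\theta_t$ attains the maximum in $\Psi(u_t^+)$ and that $w_t^\top\Delta_t=-\eta\|w_t\|$. The first condition gives $\Psi(u_t^+)\le\Psi(u_t)+\theta_t^\top A_t\Delta_t$. Together with the smoothness of $R$, we obtain
$$\Psi(u_t^+)+R(\omega_{t+1})\le\Psi(u_t)+R(\omega_t)-\eta\|w_t\|+\eta^2/2 .$$
Sum over $t$, using $\|u_0\|\le1$ and $K^2\eta^2\le1$:
$$\eta K^2\bar w\le\bar\kappa+1+\frac12+\bar\kappa\sum_{t=1}^{K^2-1}\|u_t-u_{t-1}^+\| .$$
Only refresh times contribute to the last sum, and there are fewer than $K$ of them. By (5), each such term has $L^2$ norm at most $4/K$. Hence
$$\|\bar w\|_{L^2}\le7\bar\kappa\sqrt h/K.\tag{6}$$

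**The policy residual.** At least half of the indices are eligible to be $\hat t$. Thus $\|Y_{\hat t}\|_{L^2}\le\sqrt2\max_t\|Y_t\|_{L^2}$ for any quantities $Y_t$ determined by the run. We have
$$\nabla_\omega F(\omega_t,\theta_t)=w_t+\big(\nabla G(\omega_t)-A_t\big)^\top\theta_t .$$
By (4), (6) and Lemma 6,
$$\|\nabla_\omega F(\hat\omega,\hat\theta)\|_{L^2}\le\bar\kappa\Big(\frac{(14+2\sqrt2)\sqrt h}K+\frac\gamma h\Big)\le\frac\epsilon2.\tag{7}$$

**The reward residual.** Let $r_t=\|u_t^+-(G(\omega_t)-G^*)\|$. By (5), Lemma 6 and $\|\nabla G_h\|\le\sqrt h/2$,
$$\|r_{\hat t}\|_{L^2}\le\frac{3\sqrt2}K+\frac1{2K}+\frac\gamma h\le\frac\gamma{2\sqrt h}.\tag{8}$$
We claim that
$$\big\|\theta_t-\Pi_\kappa\big(\theta_t+\nabla_\theta F(\omega_t,\theta_t)\big)\big\|\le r_t .$$
If $\kappa\mu<1$, then $\bar\kappa=\kappa$, and optimality gives $\theta_t=\Pi_\kappa(\theta_t+u_t^+-\mu\theta_t)$. The claim follows because projections are nonexpansive.

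If $\kappa\mu\ge1$, then $\bar\kappa=1/\mu$ and $\mu\theta_t=\Pi_1(u_t^+)$. Since $\|G-G^*\|\le1$,
$$\|\nabla_\theta F(\omega_t,\theta_t)\|=\|G(\omega_t)-G^*-\mu\theta_t\|\le r_t,\tag{9}$$
which again gives the claim. With (7) and (8), this proves $\mathbb EJ(\hat\omega,\hat\theta)\le\epsilon^2$.

Finally, when $\kappa\mu\ge1$, inequality (9) gives $\|\theta_t-\theta^*(\omega_t)\|\le\bar\kappa r_t$. Lemmas 5 and 6 give $\|\nabla G\|\le\sqrt h$. Therefore
$$\big(\mathbb EI(\hat\omega)\big)^{1/2}\le\frac\epsilon2+\sqrt h\,\bar\kappa\cdot\frac\gamma{2\sqrt h}=\epsilon.\qquad∎$$
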